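# The Exact Order of the Uniform Bahadur Remainder and Untrimmed L-Estimation for Linear Models with I.I.D. Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

The order in probability of the remainder in the uniform Bahadur representation of regression quantiles is determined as an explicit function of the leverages. The model has an intercept, fixed dimension, and i.i.d. errors with a smooth quantile function. The only design condition is that the largest leverage $h$ tend to zero. Under the design conditions of Koenker and Portnoy, their bound $n^{-1/4}\log n$ improves to $n^{-1/4}\log n/\log\log n$, and this rate is attained. Under the Csörgő–Révész tail condition, the representation extends to quantile levels in $[a_n,1-a_n]$ whenever $a_n/h\to\infty$. Adding finite error variance and a nondegeneracy condition on the design, we give a criterion under which the untrimmed mean of the regression quantiles is asymptotically equivalent to least squares, as Koenker and Portnoy conjectured. A design with a single leverage point shows that the criterion cannot be dropped.

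KEYWORDS: Regression quantiles, Bahadur representation, leverage, L-estimation, least squares.

## 1. Introduction

The error in the uniform linear approximation of the regression quantile process is determined here up to constant factors. The approximation is also carried far enough into the tails to treat L-estimators without trimming.

Let

$$y_i=x_i\beta+u_i,\qquad i=1,\dots,n,\tag{1.1}$$

where the rows $x_i=(1,x_{i2},\dots,x_{ip})$ form a nonrandom matrix $X$ of rank $p$. The rows may change with $n$, but $p$ is fixed. The errors are independent, with distribution function $F$ and quantile function $\xi=F^{-1}$. The regression quantile $\hat\beta(\theta)$ of Koenker and Bassett (1978) minimizes

$$\sum_i\rho_\theta(y_i-x_ib),\qquad \rho_\theta(u)=\theta u^++(1-\theta)u^-,\tag{1.2}$$

and estimates $\beta(\theta)=\beta+\xi(\theta)e_1$. We choose it by a measurable rule that depends only on the solution set, for instance the lexicographically least solution.

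Put $z_i=(X'X)^{-1/2}x_i'$ and

$$\hat d(\theta)=\frac{(X'X)^{1/2}(\hat\beta(\theta)-\beta(\theta))}{\xi'(\theta)},\qquad W(\theta)=\sum_i z_i[\theta-I(u_i\le\xi(\theta))].$$

The Bahadur remainder is $R(\theta)=\hat d(\theta)-W(\theta)$.

Koenker and Portnoy (1986), hereafter KP, bounded the remainder by $O(n^{-1/4}\log n)$ uniformly on $[\epsilon,1-\epsilon]$. They assumed

$$n^{-1}X'X=Q+O(n^{-1/4}),\qquad \sum\|x_i\|^3=O(n),\qquad \max\|x_i\|=O(n^{1/4}),\tag{1.3}$$

with $Q$ positive definite, together with a further condition, X4. From this they derived the asymptotic normality of trimmed L-estimators. They conjectured that, under suitable tail conditions, $\int_0^1\hat\beta(\theta)d\theta$ behaves like least squares.

Representations at a single quantile were obtained by Jurečková (1984), Babu (1989), Rao and Zhao (1992), and He and Shao (1996), the last with sharp almost sure rates under design conditions. For the process, Gutenbrunner and Jurečková (1992) weakened the design conditions, with remainder $o_p(1)$. Gutenbrunner, Jurečková, Koenker and Portnoy (1993) reached intervals $[n^{-c},1-n^{-c}]$, with $c<1$ governed by tail and design restrictions. Tail quantiles are also studied by Chernozhukov (2005) and, for time series, by Zhang, Wu and Gao (2026).

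Chao, Volgushev and Cheng (2017) and Belloni, Chernozhukov, Chetverikov and Fernández-Val (2019) allow heteroscedasticity and growing dimension, which we do not. For fixed $p$ and bounded regressors, their upper bounds on compact sets of quantile levels are $n^{-1/4}$ times a power of $\log n$. Portnoy (2012) obtains a faster rate for a different approximation, a Gaussian coupling. In the location model the exact order is $n^{-1/4}(\log n)^{1/2}$ (Kiefer 1970). We know of no earlier determination of the uniform order for general designs.

To describe the answer, let $s_i=\|z_i\|$ and number the observations so that $s_1\ge\dots\ge s_n$. Thus $s_i^2$ is the $i$th leverage and $h=s_1^2$ is the largest. Set

$$\kappa=\sum_i s_i^3,\qquad L=\log(1/s_1),\qquad \nu_k=\frac{L}{\log\{e+L/(ks_k)\}},$$

$$r_n=\sqrt{\kappa L}+\max_{1\le k\le n}s_k\nu_k.\tag{1.4}$$

For smooth $\xi$ and every design sequence with $h\to0$, we show that $\sup\|R(\theta)\|$ has exact order $r_n$. On a fixed interval $[\epsilon,1-\epsilon]$, the lower bound holds with limiting probability at least $1-2\epsilon-\eta$, for any $\eta>0$.

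The first term of (1.4) generalizes Kiefer's rate. The second arises when unusually many high-leverage observations fall between the true and fitted planes at some quantile level. It is analogous to the Poisson regime for oscillations of the empirical process (Mason, Shorack and Wellner 1983). It can dominate under (1.3), so Kiefer's rate fails in general under KP's conditions.

Section 2 proves this result, along with a weighted bound in the tails. Section 3 applies the weighted bound to untrimmed L-estimators and to the conjecture.

## 2. A Sharp Uniform Bahadur Representation for Regression Quantiles

Write $\bar\theta=\min(\theta,1-\theta)$. We use one design condition and one condition on the errors.

**D1:** $h\to0$.

**F:** On an open interval $\mathcal I\subseteq(0,1)$, $\xi$ is twice differentiable, $\xi'>0$, and $|\xi''(\theta)|\le\Gamma\xi'(\theta)/\bar\theta$ for a constant $\Gamma$.

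The range of quantile levels is $\Theta_n=[a_n,1-a_n]$, in one of two cases.

**Case A:** $a_n=\epsilon\in(0,1/2)$ is fixed and $[\epsilon,1-\epsilon]\subset\mathcal I$.

**Case B:** $\mathcal I=(0,1)$, $a_n\to0$ and $a_n/h\to\infty$.

In Case A, condition F amounts to KP's smoothness condition on a neighborhood of $[\epsilon,1-\epsilon]$. In Case B it is the condition of Csörgő and Révész (1978), which holds for the normal, logistic, exponential and Student laws, among others.

We may take $u_i=\xi(U_i)$ with $U_i$ independent and uniform on $(0,1)$. Constants $c,C$ do not depend on $n$ or $\theta$. Note that $\sum z_iz_i'=I_p$, $\sum s_i^2=p$ and $\kappa\le ps_1$. Once $L\ge1$,

$$\nu_1\ge\tfrac12,\qquad \nu_k\le L,\qquad \nu_k\le2\ \text{ for }k\le s_1^{-1/2}.\tag{2.1}$$

In particular $s_1/2\le r_n\le C\sqrt{s_1L}$.

Let $T(\theta,y)=F(\xi(\theta)+y\xi'(\theta))$, and for $d\in\mathbf R^p$ write $T_i=T(\theta,z_i'd)$. If $b=\beta(\theta)+\xi'(\theta)(X'X)^{-1/2}d$, then $y_i\le x_ib$ exactly when $U_i\le T_i$. Hence

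$$V(\theta,d)=\sum_i z_i[I(U_i\le T_i)-\theta]$$

is, up to a positive factor, a subgradient of (1.2) with respect to $d$. Monotonicity of subgradients gives the usual localization principle:

$$\|\hat d(\theta)\|>\tau>0\quad\Longrightarrow\quad v'V(\theta,\tau v)\le0\ \text{ for }v=\hat d(\theta)/\|\hat d(\theta)\|.\tag{2.2}$$

*Lemma 2.1.* Under F there is $c_0\in(0,1/4]$ such that, on the convex set $\{\theta\in\Theta_n,\ |y|\le c_0\bar\theta\}$, the function $T$ takes values in $\mathcal I$, is Lipschitz with constant $C$, and satisfies

$$|y|/2\le|T(\theta,y)-\theta|\le2|y|,\qquad |T(\theta,y)-\theta-y|\le Cy^2/\bar\theta.$$

If $\mathcal I=(0,1)$, then $\Theta_n$ may be replaced by $(0,1)$.

*Proof.* For small $c_0$, every $t$ with $|t-\theta|\le2c_0\bar\theta$ lies in $\mathcal I$, and

$$|\log(\xi'(t)/\xi'(\theta))|\le2\Gamma|t-\theta|/\bar\theta\le\log2.$$

The map $t\mapsto(\xi(t)-\xi(\theta))/\xi'(\theta)$ therefore has a derivative that lies in $[1/2,2]$ and equals $1+O(|t-\theta|/\bar\theta)$. Its inverse is $T(\theta,\cdot)$, which gives the inequalities. The partial derivatives of $T$ are $\xi'(\theta)/\xi'(T)$ and $(\xi'(\theta)+y\xi''(\theta))/\xi'(T)$, and both are bounded. □

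Call $(\theta,d)$ *admissible* if $\theta\in\Theta_n$ and $s_1\|d\|\le c_0\bar\theta$. For a set $A$ of indices put

$$S_A(\theta,d)=\sum_{i\in A}z_i[I(U_i\le T_i)-I(U_i\le\theta)-(T_i-\theta)],$$

and write $S$ when all indices are included. For admissible pairs, Lemma 2.1 gives

$$V(\theta,d)=d-W(\theta)+S(\theta,d)+B(\theta,d),\qquad \|B(\theta,d)\|\le C\kappa\|d\|^2/\bar\theta.\tag{2.3}$$

Part (a) of the next lemma is a standard maximal inequality. The classes to which we apply it have Borel parametrizations by Euclidean sets, so their suprema are measurable after completion.

*Lemma 2.2.* Let $k\ge1$ be an integer.

(a) Allow the independent variables $U_i$ to have arbitrary distributions, and let $w_i\in\mathbf R^p$ be fixed. Let each $g\in\mathcal G$ be an indicator, or a difference of two indicators, of sets in a VC class of subsets of $\{1,\dots,n\}\times\mathbf R$. Suppose that every $g(i,\cdot)$ vanishes off a set $E_i$, and put $\pi_i=P(U_i\in E_i)$. Then

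$$E\sup_{g\in\mathcal G}\Big\|\sum_iw_i[g(i,U_i)-Eg(i,U_i)]\Big\|^{2k}\le C\Big\{\Big(\sum\|w_i\|^2\pi_i\Big)^k+\sum\|w_i\|^{2k}\pi_i\Big\},$$

where $C$ depends only on $p$, $k$ and the VC dimension.

(b) Assume F, and let $\max_{i\in A}s_i^2\le\ell\le t$. Then

$$E\sup\|S_A(\theta,d)\|^{2k}\le Ct\ell^{k-1},$$

where the supremum is over admissible pairs with $\theta$ in a given interval of length at most $t$ and $\max_{i\in A}|z_i'd|\le\ell$.

*Proof.* (a) Symmetrize and condition on the $U_i$. Each coordinate of the resulting Rademacher process is sub-Gaussian for the $L_2$ metric of the measure $\sum\|w_i\|^2I(U_i\in E_i)\delta_{(i,U_i)}$. Call its total mass $\sigma^2$. The covering number of $\mathcal G$ at radius $x\sigma$ is at most $(C/x)^C$, so chaining bounds the conditional moment by $C\sigma^{2k}$ (van der Vaart and Wellner 1996, Sections 2.2, 2.3 and 2.6). Rosenthal's inequality for nonnegative summands bounds $E\sigma^{2k}$ as required.

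(b) The sets $\{(i,u):\xi(u)\le x_ib\}$, $b\in\mathbf R^p$, have VC dimension bounded in terms of $p$. Cut the interval into at most $2t/\ell$ pieces of length at most $\ell$. On each piece (a) applies with $\pi_i\le5\ell$ and gives the bound $C\ell^k$. Sum over the pieces. □

The first assertion below is a regression counterpart of the weighted approximations of Csörgő, Csörgő, Horváth and Mason (1986), with $h$ in place of $1/n$.

*Lemma 2.3.* Assume D1 and F, in Case A or B. For every $\alpha\in(0,1/4)$,

$$\sup_{\theta\in\Theta_n}\frac{\|R(\theta)\|}{\bar\theta^{1/2}(h/\bar\theta)^\alpha}=o_p(1).\tag{2.4}$$

With probability tending to one, all pairs $(\theta,\hat d(\theta))$, $\theta\in\Theta_n$, are admissible. Moreover $\sup_{\Theta_n}\|\hat d\|=O_p(1)$ and

$$\sup_{\theta\in\Theta_n}\|R(\theta)+S(\theta,\hat d(\theta))\|=O_p(s_1+\sqrt\kappa).\tag{2.5}$$

*Proof.* Choose $\zeta\in(0,1/8)$ and an integer $k$ with $(k-1)(1/2-\zeta)>2k\alpha$. Let $D(\theta)=\bar\theta^{1/2}(\bar\theta/h)^\zeta$. Since $a_n/h\to\infty$, all pairs with $\theta\in\Theta_n$ and $\|d\|\le D(\theta)$ are admissible for large $n$.

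Divide $\Theta_n$ into blocks $t\le\bar\theta\le2t$, where $t=2^ja_n$, and put $m=t/h$. Any fixed negative power of $m$, summed over the blocks, tends to zero.

On a block, Lemma 2.2(a) gives $E\sup\|W\|^2\le Ct$. Summing over blocks, $\sup_{\Theta_n}\|W\|/D=o_p(1)$. Lemma 2.2(b), with $\ell=2hm^{1/2+\zeta}$, gives on each block

$$E\sup_{\theta,\ \|d\|\le D(\theta)}\|S(\theta,d)\|^{2k}\le Ct^km^{-(k-1)(1/2-\zeta)}.$$

By the choice of $k$, it follows that $S=o_p(\bar\theta^{1/2}(h/\bar\theta)^\alpha)$ uniformly over $\theta\in\Theta_n$ and $\|d\|\le D(\theta)$. On the same set,

$$\|B\|\le C\kappa(\bar\theta/h)^{1/4}\le C\min\{\bar\theta^{1/2}(h/\bar\theta)^{1/4},\ \sqrt\kappa\}.$$

By (2.3), with probability tending to one, $d'V(\theta,d)>0$ whenever $\theta\in\Theta_n$ and $\|d\|=D(\theta)$. Then (2.2) yields $\|\hat d(\theta)\|\le D(\theta)$ throughout $\Theta_n$.

On this event, an observation with zero residual has $U_i\in\mathcal I$. The law of $u_i$ has no atoms in $\xi(\mathcal I)$, and any $p+1$ design rows are linearly dependent. Hence, almost surely, no regression plane contains $p+1$ such observations. Because zero is a subgradient at the minimum, $\|V(\theta,\hat d(\theta))\|\le ps_1$.

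Now $R=V-S-B$ at $d=\hat d(\theta)$, and $s_1=\bar\theta^{1/2}(h/\bar\theta)^{1/2}$. This proves (2.4) and (2.5). Finally $\hat d=W+R$, and $\sup\|W\|=O_p(1)$. □

We come to the main result.

*Theorem 2.1.* Assume D1 and F, in Case A or B. Then

$$\sup_{\theta\in\Theta_n}\|R(\theta)\|=O_p(r_n).\tag{2.6}$$

Conversely, for every $\eta>0$ there is $c>0$ such that

$$\liminf_{n\to\infty}P\Big\{\sup_{\theta\in\Theta_n}\|R(\theta)\|\ge cr_n\Big\}\ge\begin{cases}1-2\epsilon-\eta&\text{in Case A},\\ 1-\eta&\text{in Case B}.\end{cases}\tag{2.7}$$

The term $2\epsilon$ may be omitted if $r_n/s_1\to\infty$.

*Proof.* Since $s_1+\sqrt\kappa\le3r_n$ for large $n$, (2.6) follows from Lemma 2.3 and Proposition 2.1 below.

Proposition 2.2 below proves the lower bound along every subsequence on which $r_n/s_1\to\infty$, with a constant that depends only on $\eta$ and $p$. Consequently there are $c>0$ and $K<\infty$ such that the probability in (2.7) is at least $1-\eta$ for all large $n$ with $r_n>Ks_1$. Otherwise we could extract a subsequence contradicting that proposition with $\eta/2$ in place of $\eta$. For the remaining $n$ it suffices to prove

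$$P\{\sup\nolimits_{\Theta_n}\|R\|\ge s_1/2\}\ge1-2a_n.\tag{2.8}$$

A vector $b$ minimizes (1.2) exactly when $\theta\sum x_i$ belongs to the subdifferential of $\sum(x_ib-y_i)^+$, namely

$$\sum_{x_ib>y_i}x_i+\sum_{x_ib=y_i}[0,1]x_i.$$

This polytope belongs to a finite family determined by $X$ alone. For each member of the family, the values of $\theta$ for which it contains $\theta\sum x_i$ form an interval. Off the finite, nonrandom set of endpoints of these intervals, the solution set is locally constant in $\theta$, and so is $\hat\beta(\theta)$.

Thus $\hat d$ is almost surely continuous at $\theta=U_1$ whenever $U_1$ is interior to $\Theta_n$, an event of probability $1-2a_n$. At that point $W$ jumps by $-z_1$. This proves (2.8). □

The upper bound follows KP in using moment generating functions on a net. The gain comes from keeping the Poisson form of the exponent and from making the size of the net independent of $n$ for given $h$.

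*Proposition 2.1.* Under the conditions of Theorem 2.1, let $\mathcal D$ be the set of admissible pairs with $\|d\|\le M$, where $M\ge1$ is fixed. Then $\sup_{\mathcal D}\|S\|=O_p(r_n)$.

*Proof.* Let $A=\{i:s_i>s_1^5\}$. Lemma 2.2(b), with $t=1$, $\ell=Ms_1^5$ and $k=2$, shows that $\sup_{\mathcal D}\|S_{A^c}\|=o_p(s_1)$.

The set $A$ has at most $n_1=\lceil ps_1^{-10}\rceil$ elements. Take a net in $\mathcal D$ of mesh $n_1^{-2}$, with at most $Cn_1^{2p+2}\le e^{CL}$ points. Between a point of $\mathcal D$ and its nearest net point, $\theta$ and each $T_i$ change by at most $Cn_1^{-2}$.

At a given net point, the probability that $2p+3$ of the $U_i$, $i\in A$, lie within this distance of $\theta$ or of their own $T_i$ is $O(n_1^{-2p-3})$. With probability tending to one this happens at no net point. In that case passing to the net changes $S_A$ by $O(s_1)$.

Let $\varphi(x)=e^x-1-x$ and $\lambda=L/(2r_n)$. We claim that

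$$\sum_is_i\varphi(\lambda s_i)\le8L.\tag{2.9}$$

The indices with $\lambda s_i\le1$ contribute at most $\lambda^2\kappa\le L/4$. If $\lambda s_k>1$, then $r_n\ge s_k\nu_k$ gives $e^{2\lambda s_k}\le e+L/(ks_k)$, and therefore $ks_k\le2Le^{-2\lambda s_k}$. For $j\ge1$, consider the indices with $j<\lambda s_i\le j+1$. If there are any, let $k$ be the largest. They contribute at most $2ks_ke^{j+1}\le4Le^{1-j}$. Summing over $j$ proves (2.9).

At a net point, $I(U_i\le T_i)-I(U_i\le\theta)$ is, up to sign, a Bernoulli variable with mean at most $2Ms_i$. Each coordinate $Y$ of $S_A$ therefore satisfies

$$\log Ee^{\pm\lambda Y}\le2M\sum s_i\varphi(\lambda s_i)\le16ML.$$

Hence $P\{|Y|>Kr_n\}\le2\exp(-KL/2+16ML)$. For large $K$, a union bound over the net finishes the proof. □

*Proposition 2.2.* Under the conditions of Theorem 2.1, suppose that $r_n/s_1\to\infty$. For every $\eta>0$ there is $c=c(\eta,p)>0$ such that $\liminf P\{\sup_{\Theta_n}\|R\|\ge cr_n\}\ge1-\eta$.

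*Proof.* We examine many levels just above the median. They are close enough that $\hat d$ is nearly the same at all of them, yet their remainders are governed by disjoint intervals of the $U$ scale.

*Step 1: replacing $\hat d$ by a conditionally fixed vector.* Let $\sigma_i=2I(U_i>1/2)-1$ and $w=W(1/2)=\frac12\sum\sigma_iz_i$. Given $\sigma=(\sigma_i)$, the $U_i$ are independent and uniform on their respective halves of $(0,1)$. Put

$$\theta_j=\tfrac12+js_1^{1/2},\qquad 1\le j\le m=\lceil s_1^{-1/10}\rceil.$$

Lemma 2.2(a) gives $\max_j\|W(\theta_j)-w\|=O_p(s_1^{1/5})$. By (2.6), with probability tending to one every $\hat d(\theta_j)$ lies in the ball $\mathcal B=\{d:\|d-w\|\le s_1^{1/6}\}$.

Since $E\|w\|^2=p/4$, we can choose $M=M(\eta,p)$ with $P(\|w\|>M)\le\eta/2$. Work on the event $\|w\|\le M$. For large $n$ and $d\in\mathcal B$, the intervals between $\theta_j$ and $T(\theta_j,z_i'd)$ lie in $(1/2,1)$ and are disjoint for different $j$. Treating $d$ as fixed,

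$$E[S(\theta_j,d)\mid\sigma]=\sum_i\sigma_iz_i[T(\theta_j,z_i'd)-\theta_j]=\Big(\sum_i\sigma_iz_iz_i'\Big)d+O(\kappa).$$

This is $O_p(s_1)$ uniformly in $j$ and $d$, because the matrix has mean squared Frobenius norm $\sum s_i^4\le ps_1^2$.

Let $\tilde S_j(d)$ be $S(\theta_j,d)$ minus this conditional mean. Lemma 2.2(a), applied conditionally with $\pi_i\le Cs_is_1^{1/6}$, gives

$$E\Big[\max_j\sup_{d\in\mathcal B}\|\tilde S_j(d)-\tilde S_j(w)\|^2\,\Big|\,\sigma\Big]\le Cm\kappa s_1^{1/6}=o(\kappa).$$

Since $s_1+\sqrt\kappa=o(r_n)$, (2.5) now implies

$$\max_j\|R(\theta_j)+\tilde S_j(w)\|=o_p(r_n).\tag{2.10}$$

Projecting on $w$ makes all coefficients nonnegative:

$$Y_j:=w'\tilde S_j(w)=\sum_{\sigma_i=1}|z_i'w|(\chi_{ij}-\pi_{ij}).$$

Here $\chi_{ij}$ indicates that $U_i$ lies between $\theta_j$ and $T(\theta_j,z_i'w)$, and its conditional mean satisfies $|z_i'w|\le\pi_{ij}\le4|z_i'w|$.

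*Step 2: choosing a perturbation.* There are nonrandom $\delta_i\in[0,2]$ with

$$G:=\sum s_i\delta_i\ge r_n/2,\qquad \sum\delta_i\log(1+\delta_i/s_i)\le L.\tag{2.11}$$

If $\sqrt{\kappa L}\ge r_n/2$, take $\delta_i=s_i^2\sqrt{L/\kappa}\le\sqrt{s_1L}$ and use $\log(1+x)\le x$. Otherwise let $k$ attain the maximum in (1.4), and take $\delta_i=\nu_k/k$ for $i\le k$ and zero elsewhere. Then $\delta_i\le2$ by (2.1), and the second sum is at most $\nu_k\log(1+L/(ks_k))\le L$.

Fix $\eta_0=\min(\eta,1)/32$ and let $A^*=\{i:\sigma_i=1,\ |z_i'w|\ge\eta_0s_i\}$. The sum $\sum_{\sigma_i=1}s_i\delta_i$ has mean $G/2$ and variance at most $s_1G/2=o(G^2)$. It therefore exceeds $3G/8$ with probability tending to one.

By the Berry–Esseen theorem, $P(|z_i'w|<\eta_0s_i)\le2\eta_0+Cs_1$ for every $i$. By Markov's inequality, the indices with $|z_i'w|<\eta_0s_i$ contribute more than $G/8$ to $G$ with probability at most $16\eta_0+o(1)$. So the $\sigma$-measurable event

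$$\mathcal E=\Big\{\|w\|\le M,\ \sum_{i\in A^*}s_i\delta_i\ge r_n/8\Big\}$$

has probability at least $1-\eta-o(1)$.

*Step 3: one level.* We use the classical change-of-measure argument for large deviation lower bounds. Fix $\sigma\in\mathcal E$ and $j$, and let $P_\sigma$ denote conditional probability. Put $\tau=\eta_0/100$. Let $P^*$ be the product law of $(\chi_{ij})_i$ obtained by raising $\pi_{ij}$ to $\pi_{ij}+\tau\delta_i$ for $i\in A^*$.

When $2\pi+\delta\le1$, the relative entropy of Bernoulli$(\pi+\delta)$ with respect to Bernoulli$(\pi)$ is

$$\int_0^\delta\log\frac{(\pi+x)(1-\pi)}{\pi(1-\pi-x)}\,dx\le2\delta\log(1+\delta/\pi).$$

By (2.11) and $\log(1+x/\eta_0)\le\eta_0^{-1}\log(1+x)$, the relative entropy $\mathcal K$ of $P^*$ with respect to $P_\sigma$ is at most $2\tau L/\eta_0=L/50$.

Under $P^*$, the mean $\mu^*$ of $Y_j$ is at least $\tau\eta_0r_n/8$, and its variance is at most $4M^3\kappa+Ms_1\mu^*=o(\mu^{*2})$. With $c'=\tau\eta_0/16$, it follows that $P^*(Y_j\ge c'r_n)\ge1/2$ for large $n$. The entropy inequality $P^*(E)\log(1/P_\sigma(E))\le\mathcal K+\log2$ then gives

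$$P_\sigma(Y_j\ge c'r_n)\ge\tfrac14e^{-2\mathcal K}\ge\tfrac14s_1^{1/25}.$$

*Step 4: many levels.* For each $i$, the variables $\chi_{i1},\dots,\chi_{im}$ indicate disjoint events and so are negatively associated. Negative association is preserved by joining independent families and by taking increasing functions of disjoint subfamilies (Joag-Dev and Proschan 1983). Hence $Y_1,\dots,Y_m$ are negatively associated under $P_\sigma$, and

$$P_\sigma(\max_jY_j<c'r_n)\le\prod_jP_\sigma(Y_j<c'r_n)\le(1-\tfrac14s_1^{1/25})^m\to0$$

uniformly on $\mathcal E$. Since $\|\tilde S_j(w)\|\ge Y_j/M$, (2.10) proves the result with $c=c'/(2M)$. □

The rate is easily evaluated under moment conditions on the design.

*Corollary 2.1.* Suppose that the smallest eigenvalue of $n^{-1}X'X$ is bounded away from zero.

(i) If $\sum\|x_i\|^4=O(n)$, then $r_n\asymp n^{-1/4}(\log n)^{1/2}$.

(ii) Under (1.3), $r_n=O(n^{-1/4}\log n/\log\log n)$.

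(iii) If $\sum\|x_i\|^q=O(n)$ with $2<q<4$, then $r_n=O(n^{1/q-1/2})$.

The bounds in (ii) and (iii) are attained by designs satisfying the respective conditions.

*Proof.* In every case $s_i\le C\|x_i\|/\sqrt n$, $L\asymp\log n$ and $\kappa\ge n^{-1/2}$.

A bounded $q$th moment, $2<q\le4$, gives $s_k\le Cn^{1/q-1/2}k^{-1/q}$. Separating $k\le s_1^{-1/2}$ from larger $k$ and using (2.1), we get $\max_ks_k\nu_k=O(n^{1/q-1/2})$. Also $\kappa=O(n^{-1/2})$ for $q\ge3$, and $\kappa=O(n^{3/q-3/2})$ for $q\le3$. This proves (i) and (iii). Since $r_n\ge s_1/2$, adding one row of norm $n^{1/q}$ to a bounded design attains (iii).

Under (1.3), $s_k\le Cn^{-1/4}$ and $ks_k^3\le\kappa\le Cn^{-1/2}$. If $s_k\le(nL)^{-1/4}$, then $s_k\nu_k\le n^{-1/4}L^{3/4}$. Otherwise $ks_k\le C\sqrt L$, so $\nu_k\le CL/\log L$. This proves (ii).

To attain (ii), let $p=2$ and let $n$ be even. Take $\lfloor n^{1/4}\rfloor$ pairs of design points at $\pm n^{1/4}$ and the remaining pairs at $\pm1$. Then (1.3) holds, and for $k=2\lfloor n^{1/4}\rfloor$ we have $s_k\asymp n^{-1/4}$ and $ks_k\asymp1$. □

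*Remark.* Under (1.3), the remainder in KP's normalization is $\xi'(\theta)(n^{-1}X'X)^{-1/2}R(\theta)+O_p(n^{-1/4})$, so on $[\epsilon,1-\epsilon]$ it has the same order as $R$. The last design also satisfies X4 when $F$ has a continuous, everywhere positive density. Indeed, for a centered design X4 asks for a lower bound on $\sum\gamma x_{i2}[F(a+\gamma x_{i2})-F(a)]$. All terms are nonnegative, and the points at $\pm1$ supply the bound. Thus $n^{-1/4}\log n/\log\log n$ is optimal under KP's full set of design conditions.

## 3. Untrimmed L-estimators for the Linear Model

For bounded measurable $J$, define

$$\tilde\beta[J]=\int_0^1J(\theta)\hat\beta(\theta)\,d\theta,\qquad \beta[J]=\int_0^1J(\theta)\beta(\theta)\,d\theta.$$

To control quantile levels with $\bar\theta<h$ we add a nondegeneracy condition.

**D2:** There is $c_1>0$ such that, for all large $n$ and every unit vector $v$, at least $c_1n$ indices satisfy $|z_i'v|\ge c_1/\sqrt n$.

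By Hölder's inequality, D2 holds whenever $\kappa=O(n^{-1/2})$, and in particular under (1.3).

*Lemma 3.1.* Assume D2, and F with $\mathcal I=(0,1)$.

(a) For $0<t\le1/4$ there is a random variable $Z_t$ with $EZ_t^2\le Ct$ such that, outside an event of probability at most $C/(nt)$,

$$\sup_{t\le\bar\theta\le2t}\|\hat d(\theta)\|\le Z_t\le Ct\sqrt n.$$

(b) For all $\theta\in(0,1)$, $\|(X'X)^{1/2}(\hat\beta(\theta)-\beta)\|\le C\sqrt n\max_i|u_i|$.

*Proof.* We treat $\theta\le1/2$. The upper tail is handled in the same way.

(a) For a unit vector $v$, $\theta\in[t,2t]$ and $0<\delta\le c_0t/2$, let $A(v,\theta,\delta)$ count the indices for which either

$$z_i'v\ge c_1/\sqrt n,\ \ \theta<U_i\le\theta+\delta,\qquad\text{or}\qquad z_i'v\le-c_1/\sqrt n,\ \ \theta-\delta<U_i\le\theta.$$

Then $EA\ge c_1n\delta$. Put

$$Z_t=2c_1^{-3}\Big\{\sup_{t\le\theta\le2t}\|W(\theta)\|+c_1n^{-1/2}\sup_{v,\theta,\delta}|A-EA|\Big\}.$$

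Lemma 2.2(a), with $E_i=(0,3t]$, gives $EZ_t^2\le Ct$.

Every summand of $v'(V(\theta,\tau v)+W(\theta))$ is nonnegative. For $\tau=2\delta\sqrt n/c_1$, Lemma 2.1 and the monotonicity of $T(\theta,\cdot)$ therefore give

$$v'V(\theta,\tau v)\ge-\|W(\theta)\|+c_1n^{-1/2}A(v,\theta,\delta)\ge\tfrac12c_1^3(\tau-Z_t).$$

This holds for all $0<\tau\le c_0t\sqrt n/c_1$. If $Z_t<c_0t\sqrt n/c_1$, then (2.2) implies $\|\hat d(\theta)\|\le Z_t$. Chebyshev's inequality bounds the exceptional probability.

(b) Let $d=(X'X)^{1/2}(\hat\beta(\theta)-\beta)$ and $u^*=\max|u_i|$. Comparison with $b=\beta+(\min u_i)e_1$ gives

$$2\theta nu^*\ge\sum\rho_\theta(u_i-z_i'd)\ge\theta\sum|u_i-z_i'd|\ge\theta(c_1^2\sqrt n\|d\|-nu^*).\qquad\square$$

Define a measure on $(0,1)$ and a score function by

$$\mu(d\theta)=\bar\theta^{1/2}\xi'(\theta)\,d\theta,\qquad g_J(t)=\int_{1/2}^tJ(\theta)\xi'(\theta)\,d\theta.$$

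*Theorem 3.1.* Assume D1, D2, F with $\mathcal I=(0,1)$, and $Eu_1^2<\infty$. Let $J$ be bounded and measurable, and suppose that

$$\int_{1/n\le\bar\theta\le h}|J|\,d\mu\to0.\tag{3.1}$$

Then

$$(X'X)^{1/2}(\tilde\beta[J]-\beta[J])=\sum_iz_i[g_J(U_i)-Eg_J(U_i)]+o_p(1),\tag{3.2}$$

and the limit law is $N(0,\operatorname{Var}(g_J(U_1))I_p)$. In particular, if (3.1) holds for $J\equiv1$, then

$$(X'X)^{1/2}\Big(\int_0^1\hat\beta(\theta)\,d\theta-\hat\beta_{LS}\Big)=o_p(1),\tag{3.3}$$

where $\hat\beta_{LS}$ is the least squares estimator. Condition (3.1) holds automatically if $nh=O(1)$, or if $\int\sqrt{F(1-F)}<\infty$.

*Proof.* Finite variance implies $\bar\theta^{1/2}\xi(\theta)\to0$ at both endpoints. Hence the masses $\mu\{t\le\bar\theta\le2t\}$ are bounded and tend to zero with $t$. This gives (3.1) when $nh=O(1)$. The other sufficient condition says that $\mu$ is finite.

Choose $K_n\to\infty$ so slowly that $K_nh\to0$ and

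$$\mu\{1/n\le\bar\theta\le K_n/n\}+\mu\{h/K_n\le\bar\theta\le K_nh\}\to0,\tag{3.4}$$

$$K_nn^{-1/2}\max|u_i|=o_p(1),\qquad K_n\int_{\bar\theta\le K_n/n}\xi^2\,d\theta\to0.\tag{3.5}$$

This is possible because each statement holds with a constant in place of $K_n$. The left side of (3.2) is $\int J\hat d\,\xi'\,d\theta$. We divide the integral into three zones.

For $\bar\theta<K_n/n$, Lemma 3.1(b) gives $\xi'\|\hat d\|\le C\sqrt n(\max|u_i|+|\xi|)$. By (3.5) and the Cauchy–Schwarz inequality, this zone contributes $o_p(1)$.

For $K_n/n\le\bar\theta<K_nh$, apply Lemma 3.1(a) with $t=2^jK_n/n$. The exceptional probabilities sum to $O(1/K_n)$. Off the exceptional event, for any nonrandom measurable subset $E$ of this zone,

$$\int_E|J|\,\|\hat d\|\,\xi'\,d\theta\le\sum_tZ_tt^{-1/2}\int_{E\cap\{t\le\bar\theta<2t\}}|J|\,d\mu.\tag{3.6}$$

The right side has expectation at most $C\int_E|J|\,d\mu$. By (3.1) and (3.4), this zone also contributes $o_p(1)$.

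For $\bar\theta\ge K_nh$, (2.4) gives

$$\int\|R\|\,\xi'\,d\theta\le o_p(1)\int(h/\bar\theta)^{1/8}d\mu=o_p(1),\tag{3.7}$$

since the dyadic masses of $\mu$ are bounded. So $\hat d$ may be replaced by $W$ in this zone.

Finally, $\int_0^1JW\xi'\,d\theta$ equals the sum in (3.2). Its part over $\bar\theta<K_nh$ has mean squared norm at most

$$p\|J\|_\infty^2\int_{\bar\theta<K_nh}(\xi(\theta)-\xi(1/2))^2\,d\theta\to0.$$

This proves (3.2). Normality follows from D1 and Lindeberg's theorem. For $J\equiv1$ the sum is $\sum z_i(u_i-Eu_i)=(X'X)^{1/2}(\hat\beta_{LS}-\beta[1])$, which gives (3.3). □

Thus, for errors satisfying F on $(0,1)$, the conjecture of KP holds under (1.3) if the errors have a moment of order greater than two. If the regressors are also bounded, finite variance suffices.

The next result shows that (3.1) reflects a real obstruction. At levels $\theta\ll h$, one leverage point can stop the fitted slope from moving in one direction. The resulting bias accumulates over the levels between $1/n$ and $h$.

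*Theorem 3.2.* Assume F with $\mathcal I=(0,1)$, $Eu_1^2<\infty$, and $\mu[1/2,1)<\infty$. Let $p=2$ and $n=2N+1$. Place $N$ design points at $1$, $N$ at $-1$, and one at $H=H_n$, where $H\to\infty$ and $H^2/n\to0$. Then D1 and D2 hold, $h\sim H^2/n$, and (3.3) holds if and only if

$$\Lambda_n:=\mu[1/n,h]\to0.$$

More precisely, there is $c>0$ such that, along any subsequence on which $\Lambda_n$ is bounded away from zero, the slope coordinates satisfy

$$\liminf P\{\sqrt n(\tilde\beta_2[1]-\hat\beta_{LS,2})\le-c\Lambda_n\}\ge c.\tag{3.8}$$

*Proof.* We have $n^{-1}X'X\to I_2$, which gives the assertions about the design. Sufficiency follows from Theorem 3.1.

For (3.8), take $\beta=0$ and put $t_1=K_n/n$ and $t_2=h/K_n$, with $K_n$ as above. By (3.4), eventually $t_1<t_2$, and $\mu[t_1,t_2]\sim\Lambda_n$. The rest of the middle zone has $\mu$-measure tending to zero. The preceding proof, in particular (3.6), therefore shows that

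$$\sqrt n(\tilde\beta_2[1]-\hat\beta_{LS,2})=\sqrt n\int_{t_1}^{t_2}\hat\beta_2(\theta)\,d\theta+o_p(1).\tag{3.9}$$

Let $F_\pm$ and $Q_\pm$ be the empirical distribution and quantile functions of the two groups. Let $q_\pm=\hat\beta_1(\theta)\pm\hat\beta_2(\theta)$ be their fitted values, and let $u_0$ be the response at $H$. Optimality provides $\psi_i\in[\theta-1,\theta]$ with $\sum x_i\psi_i=0$, where $\psi_i=\theta$ at positive residuals and $\psi_i=\theta-1$ at negative ones. Solving the two equations for the group sums gives

$$F_+(q_+-)\le\theta+\frac{(H+1)\psi_0}{2N},\qquad F_-(q_-)\ge\theta-\frac{(H-1)\psi_0}{2N}.\tag{3.10}$$

*The positive part of the slope.* Suppose that $\theta\le t_2$, that $\hat\beta_2>0$, and that the line passes strictly above $(H,u_0)$. Then $\psi_0\le-1/2$ and $q_-<q_+$, so

$$F_+(q_-)\le t_2,\qquad F_-(q_-)-F_+(q_-)\ge H/(2N).$$

Since $Nt_2\to\infty$, we have $F_+(\xi(2t_2))>t_2$ with probability tending to one, which forces $q_-<\xi(2t_2)$. But Lemma 2.2(a) gives

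$$\sup_{y\le\xi(2t_2)}|F_-(y)-F_+(y)|=O_p(\sqrt{t_2/N})=o_p(H/N).$$

So, with probability tending to one, the supposition fails for every $\theta\le t_2$. It follows that $\hat\beta_2^+\le(|u_0|+|\hat\beta_1|)/H$ there.

By Lemma 3.1(a), with probability tending to one, $|\hat\beta_1|\le|\xi|+C\theta\xi'$ on $[t_1,t_2]$. Also $\int_0^{t_2}(|\xi|+\theta\xi')\,d\theta=O(\sqrt{t_2})$. Hence

$$\sqrt n\int_{t_1}^{t_2}\hat\beta_2^+\,d\theta=O_p(\sqrt{nt_2}/H)=o_p(1).\tag{3.11}$$

*The negative part of the slope.* Put $\lambda=(H+1)/(2N)$. Since $\psi_0\le\theta$, (3.10) implies, for all but finitely many $\theta\in[t_1,t_2]$,

$$2\hat\beta_2(\theta)\le Q_+((1+\lambda)\theta)-Q_-((1-\lambda)\theta).$$

For $\theta\le1/2$ we have $|Q_\pm(\theta)|\le\theta^{-1/2}\|Q_\pm\|_2$, and $\|Q_\pm\|_2=O_p(1)$. By monotonicity and a change of variables,

$$\int_0^{t_2}|Q_\pm((1\pm\lambda)\theta)-Q_\pm(\theta)|\,d\theta=\Big|\frac1{1\pm\lambda}\int_0^{(1\pm\lambda)t_2}Q_\pm-\int_0^{t_2}Q_\pm\Big|=O_p(\lambda\sqrt{t_2}),$$

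which is $o_p(n^{-1/2})$.

Now apply (2.4), as in (3.7), to each group separately. Each is a location model with largest leverage $1/N$, and $Nt_1\to\infty$. With $W_\pm$ denoting the two linear terms, we obtain

$$2\sqrt N\int_{t_1}^{t_2}\hat\beta_2^-\,d\theta\ge Y-o_p(1),\qquad Y=\int_{t_1}^{t_2}(W_+-W_-)^-\,\xi'\,d\theta.$$

On this interval $W_+(\theta)-W_-(\theta)$ is symmetric, with variance $2\theta(1-\theta)$ and fourth moment at most $C\theta^2$. By Hölder's inequality its negative part has mean at least $c\sqrt\theta$. Thus $EY\ge c\Lambda_n$, while Minkowski's inequality gives $EY^2\le2\Lambda_n^2$. The Paley–Zygmund inequality, together with (3.9) and (3.11), proves (3.8). □

*Remark.* Take $H=n^{1/4}$. Let $\xi(\theta)=-\theta^{-1/2}(\log(1/\theta))^{-3/4}$ near zero, continued smoothly with positive derivative and a normal upper tail. Then (1.3) holds, F holds on $(0,1)$, and the variance is finite, but $\Lambda_n\asymp(\log n)^{1/4}$. In this example least squares is asymptotically normal, while the untrimmed mean of the regression quantiles is not even $\sqrt n$-consistent.
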